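# Mamba as Near-Lossless Memory of I.I.D. Contexts: Simulating Arbitrary Compressors at Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-space model summarizes its context through linear recurrences, usually before it knows what will be asked. We study the cost of this restriction when the context is an i.i.d. sample from an unknown member of a known class of measures. Call a summary $\delta$-lossless if it is a sufficient statistic up to total variation $\delta$. Suppose that tokens have $d$ bits and that, at every length up to $T$, some unrestricted compressor produces a $\delta$-lossless summary of $B$ bits, where $\delta\le(\log T)^{-C}$. With no further assumption on the class, we construct a Mamba with $O(1+\log T/\log(1/\delta))$ layers and $dB^2/\delta$ bits of state that is $\delta^{1/300}$-lossless. It uses a random initial state and tokenwise networks of unrestricted size. The depth is optimal up to a constant factor: for one class with $d$ and $B$ polylogarithmic in $T$, shallower models need $T^{\Omega(1)}$ bits. For Mercer classes with bounded eigenfunctions and small radius, we also find the optimal memory, $\Theta((\log T)^{1+1/\alpha})$ bits under spectral decay $e^{-j^\alpha}$ and $T^{1/\beta+o(1)}$ bits under decay $j^{-\beta}$ with $\beta>1$.

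## 1. Introduction

A long context can be modeled as a sample from a probability measure. In this setting, Kawata & Suzuki (2026) showed that softmax attention can recall one component of a tagged mixture and predict a Lipschitz functional of it, with the optimal rate exponent. Anonymous (2026) obtained the same exponent for a two-layer Mamba. That construction reads the query before the context, relies on exponential spectral decay, and evaluates an expected output at infinite length.

These results compare two architectures on one family of tasks. The broader appeal of attention is that it keeps the context, so every later question can still be answered. A recurrent state offers the same guarantee only if it is close to a sufficient statistic. Sometimes no short statistic of this kind exists, and then no architecture can compress. When one does exist, computing it might require revisiting tokens, comparing them, or solving an optimization problem over the whole context.

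The question of this paper is therefore: if a context can be compressed almost without loss by some method, can Mamba compress it, and with how many layers? The contributions are the following.

- For every class of measures on a finite vocabulary, near-lossless compressors at all lengths can be replaced by one stack of linear recurrences. At inverse-polylogarithmic loss, $B$ bits become $dB^2\operatorname{polylog}T$ bits in $O(\log T/\log\log T)$ layers. We bound state and depth, and leave the size of the tokenwise networks unrestricted (Theorem 6.1).
- A multi-hop recall problem shows that this depth is necessary up to a constant factor, although its tokens are i.i.d. (Theorem 6.2).
- For tagged mixtures of Mercer densities with bounded eigenfunctions and small radius, at most three layers attain the optimal memory order under exponential decay and the optimal exponent under summable polynomial decay. At decay $1/j$, every architecture needs linear memory (Theorem 6.3).

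## 2. Related Work

**Associative Memory and Recall.** Recall and copying force large recurrent states on suitable inputs (Arora et al., 2024; Jelassi et al., 2024). Streaming attention algorithms preserve the output of a given attention layer (Kochetkova et al., 2025; Chen et al., 2026). Here the object preserved is all information about the generating measure, and the benchmark is the best compressor for each class.

**State-Space Models.** Mamba (Gu & Dao, 2024) has known limitations in state tracking and composition (Merrill et al., 2024; Zubić et al., 2026). Our lower bound uses the familiar observation that a linear recurrence reduces a segment to an affine map. It draws on round elimination (Nisan & Wigderson, 1993), masked parities (Kasiviswanathan et al., 2011) and hide-and-seek problems (Shamir, 2014). The upper bound is a statistical counterpart of the theorem that turnstile streaming algorithms can be replaced by linear sketches (Li et al., 2014). Our starting point, however, is an offline compressor, and there are no deletions. Memory–sample lower bounds (Raz, 2016; Garg et al., 2021) show why a short offline summary at a single length should not be expected to suffice.

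**Sufficient Statistics.** Under regularity conditions, exact sufficiency in fixed dimension forces an exponential family (Darmois, 1935; Koopman, 1936; Pitman, 1936). Our proof uses a local, approximate form of this principle in which the family can be learned from earlier data. The idea of a pilot estimate followed by additive statistics, and our notion of loss, go back to Le Cam (1960; 1974). The closest quantitative work is Hayashi & Tan (2018). They show that approximate sufficiency, in a related sense, costs $(k/2+o(1))\log_2T$ bits in regular $k$-parameter models. Theorem 6.1 requires neither a parametrization nor regularity.

## 3. Lossless Memory of Measure-Valued Contexts

### 3.1. Memories and Their Loss

Let $\mathcal P$ be a class of probability measures on a token space $\mathcal X$. A context is $X=(X_1,\dots,X_t)\sim\nu^t$ for an unknown $\nu\in\mathcal P$.

**Definition 3.1 (Memory).** A *$B$-bit memory of length $t$* is a possibly randomized function $Z$ of $X$ with at most $2^B$ values, where $B\ge1$ is an integer. A *decoder* assigns a law $R_z$ on $\mathcal X^t$ to each value $z$. Its *loss* at $\nu$ is
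$$\sum_z \mathbb P_\nu(Z=z)\,\mathrm{TV}\big(\nu^t(\cdot\mid Z=z),R_z\big).$$
The memory is *$\delta$-lossless* if one decoder has loss at most $\delta$ at every $\nu\in\mathcal P$.

The computation of $Z$ is unrestricted. It may, for example, be a Transformer followed by any compression of its cache.

### 3.2. Consequences for Prediction

A *task* consists of a finitely supported prior on $\mathcal P$ and a payoff in $[0,1]$ that depends on $\nu$ and on an action.

**Proposition 3.2.** *A $\delta$-lossless memory lowers the best expected payoff of any task by at most $\delta$. Conversely, let $\mathcal X$ be finite. If a $B$-bit memory lowers the best payoff of every task by at most $\gamma\in(0,1/2]$, then it is $C\sqrt{\gamma(B+\log(1/\gamma))}$-lossless.*

The first statement holds because any predictor can be run on a synthetic context drawn from $R_Z$. In the recall–predict problem, one memory thus serves all queries and all bounded targets, and the query may arrive after the context.

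## 4. Mamba Student Model

We consider stacks of $L$ layers
$$h_t^\ell=M_\ell(u_t^\ell)\,h_{t-1}^\ell+b_\ell(u_t^\ell),\qquad u_t^\ell=(X_t,h_t^1,\dots,h_t^{\ell-1}).\tag{1}$$
S6 layers with tokenwise networks and residual connections have this form, with $M_\ell=\exp(\Delta A)$. Our lower bound allows arbitrary matrices $M_\ell$. Our constructions use only $A=0$ and $\Delta=1$, so each layer is a running sum of selected features.

The tokenwise maps may be any measurable functions. On a finite vocabulary, our constructions evaluate them at finitely many points, so ReLU networks realize them exactly. The initial state may be random, independently of the context.

**Definition 4.1 (State size).** A Mamba has *$s$ bits* if its stacked state $(h_t^1,\dots,h_t^L)$ has dimension at most $s$ and takes at most $2^s$ values at each time $t\le T$. Its memory is this stacked state.

For the lower bound we also allow real states. A Mamba is *$s$-regular* if the following conditions hold:

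- its state has dimension at most $s$ and initial norm at most $2^s$;
- $\|M_\ell\|\le1$ everywhere;
- the maps $M_\ell,b_\ell$ and a scalar head on the final state are bounded by $2^s$ and are $2^s$-Lipschitz in the hidden states.

## 5. Spectral Model

This section is needed only for Theorem 6.3. Let $(e_j)_{j\ge1}$ be centered and orthonormal under a probability measure $\mu_0$, with $|e_j|\le c_e$. Fix the number of tags $I$ and positive numbers $a_j$. The class $\mathcal P_a$ consists of the mixtures
$$\nu=\frac1I\sum_{i=1}^I\delta_i\otimes\mu_i,\qquad \frac{d\mu_i}{d\mu_0}=1+\sum_j\theta_{ij}e_j\ge0,\qquad\sum_j\frac{\theta_{ij}^2}{a_j^2}\le1.$$
The coefficient constraint in Anonymous (2026) corresponds to $a_j^2=R_b^2\lambda_j^{\gamma_b}$. We say that $\mathcal P_a$ has *small radius* if $c_e^2\sum_ja_j^2\le1/4$. Its densities then lie in $[1/2,3/2]$.

## 6. Main Results

We first give the general construction, then show that its depth cannot be reduced, and finally treat the spectral classes.

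### 6.1. Upper Bound for Arbitrary Classes

**Theorem 6.1 (Simulation of arbitrary compressors).** *There is an absolute constant $C_0$ such that the following holds. Let $T\ge3$ and $0<\delta\le(\log T)^{-C_0}$, and let $\mathcal P$ be any class of measures on $\mathcal X\subseteq\{0,1\}^d$. Suppose that $\mathcal P$ has a $\delta$-lossless $B$-bit memory at each length $t\le T$. Then there is a Mamba with a random initial state, at most*
$$C_0\Big(1+\frac{\log T}{\log(1/\delta)}\Big)\ \text{layers}\qquad\text{and}\qquad \frac{dB^2}{\delta}\ \text{bits},$$
*whose state is $\delta^{1/300}$-lossless at every length $t\le T$.*

A memory with smaller loss also satisfies the hypothesis, so $\delta$ can be increased to save state. Choosing $\delta=(\log T)^{-C_0}$ gives $dB^2\operatorname{polylog}T$ bits and $O(\log T/\log\log T)$ layers. Memories with loss $T^{-a}$ give $O(1+1/a)$ layers. The numerical exponents are not optimized.

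The obvious one-pass simulation decodes, appends a token and encodes again. It is nonlinear and pays the loss $T$ times. Our proof instead shows that summaries of earlier tokens reveal a model for later ones. This model is an exponential family outside a rare set of tokens. Mamba sums the features of the family, stores the rare tokens, and uses the result to choose the model for a longer block.

### 6.2. Matching Lower Bound on Depth

**Theorem 6.2 (Optimal depth).** *Let $T$ be sufficiently large and $1/T\le\delta\le1/\log T$. There is a class of tagged mixtures with $d=O(\log T)$ that has $\delta$-lossless memories of $O(\log^2T)$ bits at all lengths $t\le T$, with the following property. Suppose that*
$$L\le\frac{\log T}{200\log(1/\delta)},\qquad s\le T^{1/100}.$$

1. *No $L$-layer Mamba with $s$ bits is $1/2$-lossless at length $T$.*
2. *Some target $F_\star:\mathcal P\to\{-1,1\}$ can be recovered from $T$ tokens with probability at least $1-1/T$, but every $s$-regular $L$-layer Mamba has mean squared error at least $1/2$ at some $\nu$.*

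At $\delta=(\log T)^{-C_0}$, changing the depth by a constant factor therefore changes the required state from polylogarithmic to polynomial in $T$. The stack in Theorem 6.1 can be viewed as a single nonlinear recurrence. Thus the two theorems also separate nonlinear recurrences from shallow linear ones on i.i.d. inputs.

### 6.3. Optimal Memory for Spectral Classes

**Theorem 6.3.** *Fix $0<\delta\le\delta_0$, where $\delta_0>0$ depends only on $c_e$. Let $B_T$ be the least size of a $\delta$-lossless memory of length $T$ for $\mathcal P_a$. As $T\to\infty$:*

1. *If $a_j=\exp(-\Theta(j^\alpha))$ with $\alpha>0$ and the radius is small, then $B_T=\Theta((\log T)^{1+1/\alpha})$. A three-layer Mamba attains this order.*
2. *If $a_j^2=\Theta(j^{-\beta})$ with $\beta>1$ and the radius is small, then $B_T=T^{1/\beta+o(1)}$. A one-layer Mamba attains this exponent.*
3. *If $a_j^2=\Theta(j^{-\beta})$ with $0<\beta\le1$, then $B_T=\Omega(T)$.*

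For the trigonometric basis, $\beta=1$ is Sobolev smoothness $1/2$. The same smoothness index appears in the asymptotic equivalence of density estimation and white noise (Nussbaum, 1996).

## 7. Conclusion

For i.i.d. contexts on a finite vocabulary, near-lossless compressibility at all lengths implies near-lossless compressibility by linear recurrences. The state is polynomial in the original size, the token length and $1/\delta$. The worst-case depth needed for such a guarantee is $\Theta(1+\log T/\log(1/\delta))$.

In comparison with Anonymous (2026), the guarantee concerns a single finite run, needs no advance query, and covers every bounded task. It is a representation result and gives no bound on parameter count or training cost. We do not know whether $B^2$ can be reduced to $B$, whether the random initial state can be removed, or whether the theorem extends to dependent tokens.

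## A. Preliminaries and Proof of Proposition 3.2

Constants $C,c>0$ and those hidden in $\lesssim$ are absolute, except in Appendix D.

### A.1. Distances

Write $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. We use the standard inequalities
$$\mathrm{TV}(P^n,Q^n)\le\sqrt n\,H,\qquad H^2\le\min(\mathrm{KL},2\mathrm{TV}),$$
$$P(A)\le2Q(A)+2H^2,\qquad P\{p>4q\}\le4H^2.\tag{2}$$
If a law $Q$ on $\mathcal X^n$ satisfies $Q\le e^hP^n$, superadditivity and convexity of relative entropy show that its average one-token marginal $m$ satisfies
$$H^2(m,P)\le h/n.\tag{3}$$
The loss of a memory is the total variation between $(X,Z)$ and $(X',Z)$, where $X'\sim R_Z$. Hence
$$\text{changing the context law by }\varepsilon\text{ in TV changes the loss by at most }2\varepsilon.\tag{4}$$
For $\eta\le1/4$, an $N$-element set has at most $e^{3\sqrt\eta N}$ subsets of size at most $2\eta N$.

### A.2. Small-Ball Estimates

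For a matrix $M$ with singular values $\sigma_i$, put $\mathrm{rk}(M)=\sum_i\sigma_i^2/(1+\sigma_i^2)$. Let $\xi$ have independent uniform signs. A bound of Latała, Mankiewicz, Oleszkiewicz and Tomczak-Jaegermann (see Rudelson & Vershynin, 2013, Corollary 2.4) states that, for every $y$,
$$\mathbb P(|A\xi-y|<\|A\|_{HS}/2)\le2\exp(-c\|A\|_{HS}^2/\|A\|^2).$$
Taking $A=(I+MM^\top)^{-1/2}M$ gives
$$\sup_y\mathbb P\big(|M\xi-y|^2<\mathrm{rk}(M)/4\big)\le2e^{-c\,\mathrm{rk}(M)}.\tag{5}$$

**Lemma A.1.** *Let $M$ have $n$ independent columns of squared norm at most $D$. Set $\Phi=\log\det(I+MM^\top)$, $\Gamma_1=1+\log(1+nD)$ and $\varphi=\mathbb E\Phi/\Gamma_1$. For $\xi$ uniform on $\{0,1\}^n$,*
$$\mathbb E_M\sup_y\mathbb P_\xi\big(|M\xi-y|^2<\varphi/32\big)\le3e^{-c\varphi}.$$

*Proof.* Deleting column $m_i$ lowers $\Phi$ by
$$\log\Big(1+m_i^\top\big(I+\textstyle\sum_{j\ne i}m_jm_j^\top\big)^{-1}m_i\Big)\in[0,\Gamma_1].$$
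Replacing $j\ne i$ by $j<i$ increases these terms and makes their sum equal to $\Phi$. Thus $V=\Phi/\Gamma_1$ is self-bounding: its deletion differences lie in $[0,1]$ and sum to at most $V$. Such variables satisfy $\mathbb P(V\le\mathbb EV/2)\le e^{-\mathbb EV/8}$ (Boucheron et al., 2013, Theorem 6.12). Also, $\log(1+u)\le\Gamma_1u/(1+u)$ on $[0,nD]$, so $\mathrm{rk}(M)\ge V$. Apply (5) to the signs $2\xi_i-1$. □

### A.3. Proof of Proposition 3.2

Only the converse remains. Fix a prior $\pi$ and let $\Delta=\mathbb E\,\mathrm{TV}(\pi(\cdot|X),\pi(\cdot|Z))$. This equals the prior-averaged loss of the decoder $R_z=\mathrm{Law}(X|Z=z)$. Indeed, both measure the distance of $(\nu,Z,X)$ from the law under which $\nu$ and $X$ are independent given $Z$.

Take as actions the functions $w\ge0$ with $\mathbb E_\pi w=1$. The payoff is $\log w(\nu)$, clipped to $[\log\gamma,\log K]$ with $K=2^{B+1}/\gamma$. Put $w_Z=\pi(\cdot|Z)/\pi$. By Gibbs' inequality, an action based on $Z$ earns at most
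$$\mathbb E\log(w+\gamma)\le\mathbb E\log w_Z+\gamma.$$

Given $X$, simulate $Z$ and let $A=\{\nu:\pi(\nu|X)>\pi(\nu|Z)\}$. Play $w=w_Z(1+\Delta g/2)$, where $g=1_A-\pi(A|Z)$. Since $\mathbb Eg=\Delta$ and $|g|\le1$, the unclipped payoff is at least $\mathbb E\log w_Z+\Delta^2/4$. Clipping costs at most $\mathbb Ew/K\le\gamma$, because $w_z\le1/\mathbb P(Z=z)$. Rescaling the payoff to $[0,1]$ gives
$$\Delta^2/4-2\gamma\le\gamma\log(K/\gamma).$$
The averaged loss is linear in $\pi$, and convex and continuous on the compact convex set of decoders. The minimax theorem supplies one decoder for all $\nu$. □

## B. Proof of Theorem 6.1

### B.1. A Local Model That Can Be Learned

A *cached family* is a triple $(S,F,\nu_*)$, with $S\subseteq\mathcal X$, a vector of features $F$ and a measure $\nu_*$. Its members are the probability measures that are arbitrary on $S$ and proportional to $e^{\theta\cdot F}\nu_*$ outside $S$, for some $|\theta|\le1$.

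**Proposition B.1.** *Let $\tau\le1/3$ and $\Gamma=\log(t/\tau)$ satisfy $\tau\Gamma\le c_0$, for a small absolute constant $c_0$. Put $\delta=\tau^{72}$ and $r=2+\lceil5\log(t/\delta)\rceil$. Suppose that $\mathcal P$ has a $\delta$-lossless $B$-bit memory of length $t$.*

*There is a map from $r$ values of this memory to cached families with $\dim F\le\min(B,t)/\tau^3$ and $|F|\le1$ outside $S$. For every $\nu\in\mathcal P$, if the values come from independent contexts with law $\nu^t$, then with probability at least $1-C\tau$,*
$$\nu(S)\le\frac{B^2}{\tau^8t},\qquad H^2(\nu,\nu^\circ)\le\frac{C\tau}t\ \text{ for some member }\nu^\circ.\tag{6}$$

If $B>t$, take $S=\mathcal X$ and no features. We prove the case $B\le t$ in Sections B.2–B.6. Set $b=B+\log(1/\delta)\lesssim B\Gamma$ and $\kappa=\delta^{1/4}$.

### B.2. Compatible Measures

Consider any $\delta'$-lossless $B$-bit memory, with $\delta\le\delta'\le1/16$. Call $\nu$ *compatible* with $z$ if
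$$\mathbb P_\nu(Z=z)\ge e^{-b}\quad\text{and}\quad\mathrm{TV}(\nu^t(\cdot|z),R_z)\le\sqrt{\delta'}.$$
By Markov's inequality, $\nu$ is compatible with its own memory except with probability $2\sqrt{\delta'}$.

If $\nu$ and $\nu'$ are compatible with $z$, their conditional laws differ by at most $2\sqrt{\delta'}$. Therefore
$$(1-H^2(\nu,\nu')/2)^t\ge\sum_x\min(\nu^t(x),\nu'^t(x))\ge e^{-b}/2,$$
and so
$$H^2(\nu,\nu')\le4b/t.\tag{7}$$

### B.3. Recognizing Tokens with Large Likelihood Ratio

For each $z$ that admits a compatible measure, choose one, $\nu_z$. Let $Q_z=\nu_z^t(\cdot|z)$, with average marginal $m_z$. For other $z$, choose $\nu_z$ and $Q_z$ arbitrarily and take the sets $U_z$ and $S(z)$ below to be empty.

Use the first memory value $z_0$ to set $\mu=\nu_{z_0}$. Condition on a value $z_0$ compatible with the true $\nu$, and write $A=\{x:\nu(x)>32\mu(x)\}$. We use the next $r-2$ values to find a set $S_0$ such that, except with probability $C\tau$,
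$$t\nu(S_0)\le rb/\tau,\qquad t\nu(A\setminus S_0)\le\kappa.\tag{8}$$

Let $U_z=\{m_z>4\mu\}$ if $H^2(m_z,\mu)\le25b/t$, and let $U_z=\emptyset$ otherwise. By (3) and (7), the first case applies whenever $\nu$ is compatible with $z$. By (2), $\nu(U_z)\lesssim b/t$ for all $z$.

Given a token $x$ and a context $X$, replace a uniformly chosen position of $X$ by $x$, and compute the memory $Z'$ of the result. Let $\phi(x,X)$ be the probability that $x\in U_{Z'}$, and let $h(x)=\mathbb E_{\nu^t}\phi(x,X)$. Inserting $x\sim\nu$ leaves the context law unchanged. Hence, for every set $E$,
$$t\int_Eh\,d\nu=\mathbb E\,\#\{i:X_i\in E\cap U_Z\}.\tag{9}$$
In particular, with $N_z=\#\{i:X_i\in U_z\}$,
$$t\int h\,d\nu\le\mathbb E\max_zN_z\le\log\sum_z\mathbb Ee^{N_z}\lesssim b.\tag{10}$$

Let $A'=A\cap\{h<1/2\}$ and $v=t\nu(A')$. By (9), the expected number of tokens of $X$ in $A'\setminus U_Z$ is at least $v/2$. Couple $X$ with $X'\sim Q_Z$ so that $X=X'$ and $Z$ is compatible, except with probability $4\sqrt\delta$. For compatible $z$, the corresponding expected count for $X'$ is
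$$t\,m_z(A'\setminus U_z)\le4t\mu(A')\le v/8.$$
The count of tokens of $X$ in $A'$ has second moment at most $v+v^2$. Cauchy–Schwarz on the exceptional event gives
$$v/2\le v/8+2\kappa(\sqrt v+v).$$
Thus $v\le64\sqrt\delta$.

Define $S(z)=\{x:\mathbb E_{Q_z}\phi(x,X')\ge1/4\}$. This set does not depend on the unknown $\nu$. Each $x\in A\setminus A'$ belongs to $S(Z)$ with probability at least $1/4-4\sqrt\delta\ge1/5$. Let $S_0$ be the union of these sets over the $r-2$ memories. Then
$$\mathbb E\,t\nu(A\setminus S_0)\le64\sqrt\delta+t(4/5)^{r-2}\le65\sqrt\delta.$$
For compatible $z$, each $x\in S(z)$ satisfies $\mathbb E_{\nu^t(\cdot|z)}\phi(x,X)\ge1/8$. By (10),
$$\mathbb E\big[t\nu(S(Z));\ Z\text{ compatible}\big]\lesssim b.$$
Markov's inequality and $2r\sqrt\delta\le\tau$ now give (8).

### B.4. Clipping the Likelihood Ratios

Fix $\mu$ and $S_0$. Consider all $\nu\in\mathcal P$ that satisfy $H^2(\nu,\mu)\le4b/t$ and (8). For each, clip $\nu(x)$ to $[(\kappa/t)\mu(x),32\mu(x)]$ outside $S_0$ and normalize. The result $\tilde\nu$ satisfies $\mathrm{TV}(\nu,\tilde\nu)\le2\kappa/t$. By (4), the given memory is $5\kappa$-lossless for the class of these measures.

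Let $z$ be the last memory value. For the true $\nu$, the measure $\tilde\nu$ is compatible with $z$ in this new class, except with probability $C\sqrt\kappa$. Choose a compatible member $\nu_*$ as a function of $(\mu,S_0,z)$. If none exists, output any admissible family. Put
$$Q=\nu_*^t(\cdot|z),\qquad\rho=(\mu+\nu_*)/2.$$

Let $\mathcal F$ consist of the functions $f=\log(\tilde\nu/\nu_*)$ for all compatible members, with $f=0$ where $\nu_*=0$. Outside $S_0$ we have $|f|\lesssim\Gamma$ and $\tilde\nu\le128\rho$. By (7),
$$\int\min(1,f^2)\,d\nu_*\lesssim b/t.\tag{11}$$

On the support of $Q$, the ratio $\tilde\nu^t(\cdot|z)/Q$ equals $\exp(\sum_if(X_i)-a_f)$ for a constant $a_f$. Its $L^1(Q)$ distance from $1$ is at most $4\sqrt{5\kappa}$. With $\eta=\tau^4$, Markov's inequality gives
$$Q\Big(\big|\textstyle\sum_if(X_i)-a_f\big|>\eta\Big)\le8\sqrt{5\kappa}/\eta\le\eta.\tag{12}$$
Finally, $\chi^2(\nu_*\|\rho)\le H^2(\nu_*,\mu)\lesssim b/t$ and $Q\le e^b\nu_*^t$. By Cauchy–Schwarz, every event $E$ satisfies
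$$Q(E)\le e^{Cb}\sqrt{\rho^t(E)}.\tag{13}$$

### B.5. Selecting the Features

Draw $Y_1,\dots,Y_{2t}$ independently from $\rho$. Associate with $f\in\mathcal F$ the row $m_f=(f(Y_i))_{i\le2t}$, with the entries for $Y_i\in S_0$ replaced by zero. For a list $J$ of functions, let $M_J$ have these rows, and set
$$\Psi(J)=\mathbb E\log\det(I+M_JM_J^\top/\tau).$$
By the Schur complement formula, appending $f$ raises $\Psi$ by
$$\mathbb E\log\Big(1+\min_\theta\big\{|m_f-M_J^\top\theta|^2/\tau+|\theta|^2\big\}\Big).\tag{14}$$
Starting from the empty list, append functions as long as some increment is at least $\tau$. The increment decreases as $J$ grows. Every sublist $J$ of the selected functions therefore has $\Psi(J)\ge\tau|J|$.

We claim that this stops before $N=\lfloor B/\tau^3\rfloor$ steps. Suppose otherwise, and consider the first $N$ functions. By (12), with $Q$-probability at least $1/2$, at most $2\eta N$ of their sums miss their targets by more than $\eta$. Hence some fixed sublist $J$, with $|J|\ge N/2$, has all its sums within $\eta$ of their targets with $Q$-probability at least $\frac12e^{-3\tau^2N}$. By (13), this event $E$ has
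$$\rho^t(E)\ge e^{-Cb-6\tau^2N}.$$

Keep each $Y_i$ according to a fair bit $\xi_i$. Exactly $t$ are kept with probability at least $1/(2t+1)$, and the kept sequence then has law $\rho^t$. If it belongs to $E$, then
$$|M_J\xi-y|^2/\tau\le N\tau^7,$$
where the finite vector $y$ absorbs the targets and the kept tokens in $S_0$. Given the $Y_i$, this vector depends only on bits attached to zero columns. We may condition on these bits and apply Lemma A.1 to $M_J/\sqrt\tau$. Here $\Gamma_1\lesssim\Gamma$, so $\varphi\ge c\tau N/\Gamma>32N\tau^7$. It follows that
$$\frac{e^{-Cb-6\tau^2N}}{2t+1}\le3e^{-c\tau N/\Gamma}.$$
Since $\tau\Gamma\le c_0$, this gives $N\lesssim B\Gamma^2/\tau\le c_0^2B/\tau^3$, a contradiction for small $c_0$.

Let $F$ be the final list, set to zero on $S_0$. By (14), each $f\in\mathcal F$ has the following property with probability at least $1-2\tau$:
$$\text{some }|\theta|\le1\text{ satisfies }\sum_{i\le2t,\ Y_i\notin S_0}(f-\theta\cdot F)(Y_i)^2\le\tau.\tag{15}$$

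### B.6. From a Sample Fit to a Population Fit

We first remove tokens of high leverage, as in the outlier removal of Dunagan and Vempala. For $U\supseteq S_0$, put
$$\Sigma_U=\tau I+t\int_{U^c}FF^\top d\rho.$$
Start with $U=S_0$. While some $x\notin U$ has $F(x)^\top\Sigma_U^{-1}F(x)>\tau/N$, add it to $U$. By concavity, this lowers $\log\det\Sigma_U$ by at least $t\rho(x)\tau/N$. The total possible decrease is $O(N\Gamma)$. The final set $S_1$ therefore satisfies
$$t\rho(S_1\setminus S_0)\lesssim N^2\Gamma/\tau.$$

Write $\Sigma=\Sigma_{S_1}$. Let $\hat\Sigma_1,\hat\Sigma_2$ be its empirical versions on the two halves of the sample, each including the term $\tau I$. Then
$$\mathbb E\|\Sigma^{-1/2}(\hat\Sigma_k-\Sigma)\Sigma^{-1/2}\|_{HS}^2\le t\int_{S_1^c}(F^\top\Sigma^{-1}F)^2d\rho\le\tau.$$
Fix $f\in\mathcal F$. With probability at least $1-10\tau$, (15) holds and both empirical matrices lie between $\Sigma/2$ and $3\Sigma/2$. Fix a first half for which the conditional probability of this event is at least $1-10\tau$. Choose $|\theta_0|\le1$ whose squared error on that half, outside $S_0$, is at most $\tau$.

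On the same event, the vector $\theta$ from (15) satisfies
$$(\theta-\theta_0)^\top\hat\Sigma_2(\theta-\theta_0)\le3(\theta-\theta_0)^\top\hat\Sigma_1(\theta-\theta_0)\le24\tau.$$
Let $g=(f-\theta_0\cdot F)^2$ outside $S_1$ and $g=0$ on $S_1$. Its sum over the second half is then at most $50\tau$. Consequently $(\int e^{-g}d\rho)^t\ge(1-10\tau)e^{-50\tau}$, which implies
$$\int\min(g,1)\,d\rho\lesssim\tau/t.\tag{16}$$

Set $S=S_1\cup\{|F|>1\}$. By (11), $\nu_*\{|F|>1\}\lesssim Nb/t$. The true $\nu$ is within squared Hellinger distance $O(b/t)$ of both $\rho$ and $\nu_*$. Hence (2) and (8) give
$$t\nu(S)\lesssim rb/\tau+N^2\Gamma/\tau+Nb\lesssim B^2\Gamma/\tau^7.$$
For small $c_0$, this proves the first part of (6).

For the second part, take $f=\log(\tilde\nu/\nu_*)$. Let $q=e^{\theta_0\cdot F}\nu_*$ outside $S$ and $q=\tilde\nu$ on $S$. Outside $S$, both $q$ and $\tilde\nu$ are at most $C\rho$. Considering separately $g\le1$ and $g>1$ gives
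$$(\sqrt{\tilde\nu}-\sqrt q)^2\lesssim\min(g,1)\rho.$$
Normalizing $q$ at most doubles the distance between square roots. Now (16) and $H^2(\nu,\tilde\nu)\le4\kappa/t$ prove Proposition B.1. □

### B.7. Proof of Theorem 6.1

Put $\tau=\delta^{1/72}$. For large $C_0$, the number $\tau$ is sufficiently small and $\log T\le\tau^{-1/20}$. Let $r$ be the value in Proposition B.1 for length $T$; at shorter lengths, surplus memories are ignored. Set $\Lambda=\lceil\tau^{-1/10}\rceil$. Divide the context into blocks $j=0,\dots,J$ of lengths $r\Lambda^j$, truncating the last. Then
$$J\le1+\log T/\log\Lambda,\qquad r,\ J+1\lesssim\tau^{-1/20}.$$

**Recording a block.** Each block is assigned a cached family before it is read. Block $0$ uses $S=\mathcal X$. For $j\ge1$, call the family *good* if (6) holds with $t=\Lambda^{j-1}$. Round the features to a grid with Euclidean error at most $\tau/\sqrt T$. This preserves (6) up to its constant, and each feature sum then needs $O(\log(T/\tau))$ bits.

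Let $K=\lceil r\Lambda B^2\tau^{-9}\rceil$. The *record* of a block consists of the number of its tokens in $S$, the first $K$ such tokens, and the sum of $F$ over the tokens outside $S$. Block $0$ is stored completely.

If the count is at most $K$, the probability of a block under any family member is a function of its record times $\prod_{X_i\notin S}\nu_*(X_i)$. All members thus share the same conditional law, which we use as the decoder. For a good family, the count exceeds $K$ with $\nu$-probability at most $\tau$. By (4) and (6), the loss on the block, or on any prefix of it, is at most
$$\varepsilon_0=C\sqrt{r\Lambda\tau}.$$

**Choosing the next family.** Consider decoding block $j$ from its record, cutting it into $r$ pieces of length $\Lambda^j$, and applying the given compressor to each piece. This defines a law on at most $2^{rB}$ tuples. A fresh seed of $rB+\lceil\log_2(1/\tau)\rceil$ uniform bits samples that law to total variation $\tau$. Apply Proposition B.1 to the sampled tuple to obtain the next family. Each family is thereby a fixed function of earlier records and seeds.

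Block $j$ is independent of its assigned family. If that family is good, the sampled tuple is within $\varepsilon_0+\tau$ of $r$ independent true memories. By induction, family $j$ fails to be good with probability at most $Cj\varepsilon_0$.

Given all records and seeds, the blocks are independent, each conditioned on its own record. Decoding them separately therefore has total loss
$$O((J+1)^2\varepsilon_0)=O(\tau^{13/40}),$$
which is at most $\tau^{1/4}\le\delta^{1/300}$. This applies at every time $t\le T$.

**Implementation.** The first layer counts positions and holds the seeds from the initial state. Each block uses two more layers. One counts the block's tokens in $S$. The other accumulates the features, and adds the current token to slot $k$ if it lies in $S$ and the count equals $k\le K$. Both layers receive zero input outside their block. Every increment depends only on the current token and on lower layers, so this is a stack (1) with $M_\ell=I$.

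The depth is $2J+3$. Both the dimension and the number of bits are
$$O\Big((J+1)\big(rB+B\tau^{-3}\log(T/\tau)+Kd\big)\Big),$$
which is at most $dB^2\tau^{-10}\le dB^2/\delta$. □

## C. Proof of Theorem 6.2

### C.1. A Multi-Hop Recall Class

Set
$$m=\lceil\log_2T\rceil,\qquad k=1+\Big\lfloor\frac{\log T}{200\log(1/\delta)}\Big\rfloor,\qquad\epsilon_j^2=T^{-0.96}\delta^{6(j-1)}.$$
A token is $(j,i,x,y)\in[k]\times[m]\times\{0,1\}^m\times\{\pm1\}$, with tag $(j,i)$. Let $U$ be the uniform law. The parameters are keys $a_1,\dots,a_k\in\{0,1\}^m$, with $a_0=0$, and
$$\frac{d\nu_a}{dU}(j,i,x,y)=1+\epsilon_j\,y\,(-1)^{a_{j,i}+a_{j-1}\cdot x}.$$
Thus each key is needed to read the next. Let $\nu_a^{(\ell)}$ be the law obtained by setting $\epsilon_j=0$ for $j>\ell$.

Given $a_{j-1}$, estimate $a_{j,i}$ from the sign of
$$W_{j,i}=\sum_{\text{tokens with tag }(j,i)}y(-1)^{a_{j-1}\cdot x}.$$
At length $t$, Bernstein's inequality bounds the error probability by $\exp(-ct\epsilon_j^2/(km))$. For a suitable $G=C\log^3T$, all keys with $t\epsilon_j^2\ge G$ are therefore recovered successively, except with probability $1/(10T)$. At $t=T$ this covers every key, since $T\epsilon_k^2\ge T^{0.01}$.

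For a memory of length $t$, store these estimated keys. If a first level $j$ with $t\epsilon_j^2<G$ exists, also store its sums $W_{j,i}$, computed with the estimated key. This takes $O(\log^2T)$ bits.

Later levels satisfy $t\epsilon_{j'}^2\le G\delta^6\le\delta^2/100$. Replacing $\nu_a$ by $\nu_a^{(j)}$ thus changes the context law by at most $\delta/10$. Under the latter law, with earlier keys fixed, the likelihood depends on $a_j$ only through the stored sums. The decoder that treats the estimated keys as correct is exact whenever they are correct. By (4), the loss is at most $\delta$.

### C.2. From Layers to Communication Rounds

Fix the initial state. Split the context among $O(T^{4/5})$ players, each holding a consecutive segment of at most $n=\lceil T^{1/5}\rceil$ tokens. We simulate the model by $L$ rounds of simultaneous broadcasts.

Before round $\ell$, the states of the lower layers are known at all segment boundaries. Each player can therefore compute the affine map by which layer $\ell$ acts across its segment. Broadcasting these maps determines the boundary states of layer $\ell$.

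For an $s$-bit model, consider the layer-$\ell$ states that can occur at the start of a segment together with the known lower states. On this set, the affine map is determined by its values at an affine basis of at most $s+1$ points. Each value is a reachable state. A message of $s(s+1)$ bits suffices.

For an $s$-regular model, round the entries of each affine map to accuracy $2^{-p}$. Since $\|M_\ell\|\le1$, states have norm at most $(T+1)2^s$. Telescoping (1) shows that the largest error $e_\ell$ in the first $\ell$ layers satisfies
$$e_\ell\le(2^sT)^C(e_{\ell-1}+2^{-p}).$$
A choice $p=O(L(s+\log T))$ determines the output to accuracy $1/T$.

In both cases, each message has at most $\bar s=T^{0.04}$ bits for large $T$.

### C.3. One Round Reveals at Most One Key

Choose the keys uniformly. Given a partial transcript, each player's segment is restricted to a set $E$, and the segments remain independent under each $\nu_a$. Let $P_a$ be the true transcript law. Define an ideal law $Q_a$ by generating the messages of round $\ell$ from the segment laws under $\nu_a^{(\ell)}$, conditioned on the current sets $E$. Under $Q_a$, the first $\ell$ rounds depend only on $a_1,\dots,a_\ell$. We show that $\mathbb E_a\mathrm{KL}(Q_a\|P_a)=o(1)$.

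Fix a round $\ell$ and a player with $n'\le n$ tokens. Write $\epsilon=\epsilon_1$, so that $n\epsilon=o(1)$. Let $m_E$ be the average marginal of $U^{n'}(\cdot|E)$. For any of our densities $p$ relative to $U$, expanding the product gives
$$\mathbb E_U\Big[\prod_ip(X_i)\,\Big|\,E\Big]=1+n'\!\int(p-1)\,dm_E+O((n\epsilon)^2).$$
Put $w(E)=n'\int(p_a-p_a^{(\ell)})\,dm_E$. A message refines $E$ to a subset $E'$. Its ideal and true conditional probabilities have ratio
$$1+O\big(|w(E)|+|w(E')|+(n\epsilon)^2\big).$$
Both are within a factor of two of its conditional probability under $U$. Bounding relative entropy by $\chi^2$, this message contributes at most
$$C\,\mathbb E_{E'\sim U(\cdot|E)}\big[w(E)^2+w(E')^2+(n\epsilon)^4\big].\tag{17}$$

In (17), averaged over the ideal past, both $E$ and $E'$ are independent of $a_\ell,\dots,a_k$. The terms of $w$ for different tags are orthogonal under this average, because the signs $(-1)^{a_{j,i}}$ are independent and uniform given the earlier keys. Parseval's identity in $a_{j-1}$ then gives
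$$\mathbb E_{a_\ell,\dots,a_k}w(E)^2\le n'^2\epsilon^2\sum_{u\in\mathcal X}m_E(u)^2.$$

Let $h(E)=-\log U^{n'}(E)$. By (2) and (3), the points with $m_E>4/|\mathcal X|$ have total mass at most $4h(E)/n'$. Hence
$$\mathbb E_{a_\ell,\dots,a_k}w(E)^2\le\epsilon^2\big(4n^2/|\mathcal X|+16h(E)^2\big),$$
and the same holds for $E'$.

The quantity $h$ is a sum of at most $L$ terms, each the negative logarithm of a conditional message probability under $U$. A message has at most $2^{\bar s}$ values, and its ideal conditional law is at most twice its conditional law under $U$. Each term therefore has second moment $O(\bar s^2)$, so $\mathbb Eh^2\lesssim L^2\bar s^2$. Summing (17) by the chain rule, and using $|\mathcal X|\ge T$, yields
$$\mathbb E_a\mathrm{KL}(Q_a\|P_a)\lesssim LT^{0.8}\big(\epsilon^2L^2\bar s^2+(n\epsilon)^4\big)\lesssim L^3T^{-0.08}=o(1).$$

Since $L<k$, the ideal transcript is independent of $a_k$. By Pinsker's inequality, the true transcript identifies $a_k$ with probability $o(1)$. A $1/2$-lossless state would identify it with probability at least $1/2-o(1)$, by decoding a synthetic context. This proves part 1.

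For part 2, take $F_\star=(-1)^{a_{k,1}}$. The model's output, clipped to $[-1,1]$, has correlation $o(1)$ with this target. Its mean squared error, averaged over $a$, is at least $1-o(1)$. The bounds are uniform in the initial state, so they also hold when it is random. □

## D. Proof of Theorem 6.3

Constants may now depend on the class and on $\delta$. Let $\nu_0$ be the mixture whose contents all equal $\mu_0$, and write densities relative to it.

### D.1. Lower Bounds

**Polynomial decay.** Select $m=\min(T,\#\{j:a_j^2\ge1/T\})$ indices with $a_j^2\ge1/T$. In parts 2 and 3, $m\to\infty$, and it suffices to prove $B_T\gtrsim m$.

Let $\nu_j$ have density $1+e_j/\sqrt T$, and let $\Lambda_j=d\nu_j^T/d\nu_0^T$. Then $\mathbb E_0\Lambda_j^2\le e$. For a $\delta$-lossless memory, comparison with its decoder and Cauchy–Schwarz give
$$\mathbb E_0\big|\Lambda_j-\mathbb E_0[\Lambda_j|Z]\big|=2\,\mathbb E_j\mathrm{TV}\big(\nu_j^T(\cdot|Z),\nu_0^T(\cdot|Z)\big)\le2\delta+2\sqrt{e\delta}.$$
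Put $V_j=T^{-1/2}\sum_ie_j(X_i)$. Under $\nu_0$ it has variance one, and $\log\Lambda_j=V_j-1/2+o_P(1)$ uniformly in $j$. Fix $\eta>0$. For sufficiently small $\delta$ and large $T$, the function $g_j(Z)=1/2+\log\mathbb E_0[\Lambda_j|Z]$ is therefore within $\eta$ of $V_j$ with probability at least $1-\eta$. With probability at least $1/2$, this holds for all but $2\eta m$ indices.

Generate each $X_i$ by choosing between two independent tokens $Y_i,Y_i'$ with a fair sign $\xi_i$. Given these pairs, $V=V^0+M\xi$, where $M$ has columns $(e(Y_i)-e(Y_i'))/(2\sqrt T)$. For $G=MM^\top$, we have $\operatorname{tr}G/m\to1/2$ in probability and
$$\mathbb E\operatorname{tr}G^2\le m/4+c_e^4m^2/T\lesssim m.$$
By Markov's inequality and Cauchy–Schwarz, with probability at least $3/4$ at least $c_1m$ eigenvalues of $G$ exceed $1/8$. Here $c_1$ depends only on $c_e$.

For small $\eta$, deleting at most $2\eta m$ rows leaves $\mathrm{rk}(M)\gtrsim m$, by interlacing. Apply (5), and take a union bound over memory values and deleted sets:
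$$\tfrac12\le\tfrac14+2^{B+1}\exp(3\sqrt\eta\,m-c_2m).$$
Choosing $\eta$ small in terms of $c_e$ gives $B\gtrsim m$.

**Exponential decay.** Take $D=\lfloor c(\log T)^{1/\alpha}\rfloor$ such that $a_j\ge T^{-1/8}$ for $j\le D$. Give all tags the same coefficients. The cube $|\theta_j|\le T^{-1/8}/\sqrt D$ lies in the class and contains a grid of spacing $T^{-1/4}$ with at least $T^{D/9}$ points. Empirical coefficients identify a grid point with probability $1-o(1)$. A $\delta$-lossless memory thus identifies it with probability at least $1/2$, and $2^B\ge T^{D/9}/2$.

### D.2. Upper Bounds

Suppose that $\log(p/p_*)$ and $\theta\cdot F$ are uniformly bounded, that $p_*$ is bounded above and below, and that the two functions differ by $\varepsilon$ in $L^2(\nu_0)$. Then $p$ is within Hellinger distance $O(\varepsilon)$ of the exponential family with base $p_*$ and features $F$. By factorization and (4), any statistic containing $\sum_iF(X_i)$ has loss $O(\sqrt T\varepsilon)$ at $p$. Below, all features are bounded and rounded to multiples of $T^{-2}$. This has negligible effect and costs $O(\log T)$ bits per sum.

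**Polynomial decay.** Write a content density as $1+\sum_ju_ja_je_j$ with $|u|\le1$. Expanding over nonzero multi-indices $\mathbf k$, its logarithm equals $w\cdot\phi$, where
$$\phi_{\mathbf k}=\sqrt{\frac{|\mathbf k|!}{\mathbf k!}}\prod_j(a_je_j)^{k_j},\qquad w_{\mathbf k}=\frac{(-1)^{|\mathbf k|+1}}{|\mathbf k|}\sqrt{\frac{|\mathbf k|!}{\mathbf k!}}\,u^{\mathbf k}.$$
The multinomial theorem gives $|w|^2\le2$ and $|\phi|^2\le1/3$.

Fix $1/\beta<q<1$. If a nonnegative sequence $v\in\ell^q$ has $\|v\|_1<1$, then $(|\mathbf k|!\,v^{\mathbf k}/\mathbf k!)_{\mathbf k}\in\ell^q$ (Cohen et al., 2010, Theorem 7.2). Apply this to $v_j=c_e^2a_j^2$. After the $n$ largest features are removed, the operator $w\mapsto w\cdot\phi$ into $L^2(\mu_0)$ has squared Hilbert–Schmidt norm $O(n^{1-1/q})$. The $(2n+1)$-st singular value of the full operator is therefore $O(n^{-1/(2q)})$.

Project $w$ onto the first $2n$ right singular vectors. The resulting approximation is uniformly bounded, since projection does not increase $|w|$. With $n=\lceil C(T/\delta^2)^q\rceil$, summing these features separately for each tag has loss at most $\delta$. This uses one layer and $O(T^q\log T)$ bits. Let $q\downarrow1/\beta$.

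**Exponential decay.** Choose $D=O((\log T)^{1/\alpha})$ with $\sum_{j>D}a_j\le T^{-2}$. Let $F$ list the orthonormal functions $\sqrt I\,1_{\{\text{tag}=i\}}e_j$ for $i\le I$ and $j\le D$.

The first layer counts positions. The second sums $F$ separately over the first $n=\lceil T^{3/4}\rceil$ tokens and over the rest. These sums give independent projection estimates $\tilde p$ and $\hat p$. By Hoeffding's inequality, with probability $1-o(1)$ uniformly over the class,
$$\|\tilde p-p\|_\infty\le T^{-1/3},\qquad\|\hat p-p\|_\infty\le T^{-2/5}.$$

The third layer sums $F/\max(\tilde p,1/4)$ over the later tokens. When the first estimate is accurate,
$$\log(p/\tilde p)=\theta\cdot F/\tilde p+O(T^{-2/3})$$
for some $|\theta|\le1$, with $\theta\cdot F/\tilde p$ uniformly bounded. Conditionally on the first block, the later tokens are then recorded with loss $O(T^{-1/6})$.

Decode the first block from $\hat p^{\,n}$, conditioned on its recorded sum. The estimate $\hat p$ is independent of that block, so (4) bounds the additional loss by $O(\sqrt n\,T^{-2/5})+o(1)=o(1)$. The state has $O(D\log T)$ bits. □
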